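# Leverage and Option-Implied Volatility in Realized GARCH-Itô Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the characteristic-function volatility estimator built from options measures in the realized GARCH-Itô model, when the maturity is a fixed number of days. Inference for this model assumes that the one-day estimator is linear in the conditional integrated volatility, with a free slope. We prove that linearity emerges as the tuning parameter grows, and that the limiting slope is $1-\rho^2$, where $\rho$ is the leverage correlation. With nonzero leverage, the estimator therefore ends up below the whole implied variance smile, and below every value that the average variance can take. These results follow from a three-term expansion that allows jumps and holds for every $|\rho|<1$. For a standard family of pricing measures, none of the three terms depends on the risk premia. It follows that the option prices of a single date identify the two autoregressive GARCH coefficients, and that the slope identifies $|\rho|$.

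## 1 Introduction

GARCH-Itô models place a daily GARCH recursion inside a continuous-time price process (Kim and Wang, 2016). Option prices are a further source of information for such models (Yuan et al., 2019). The realized GARCH-Itô model of Song et al. (2021) uses them through the estimator of Todorov (2019), which recovers the risk-neutral characteristic function of the return at an argument $u$ and converts its modulus into a variance $NV$. This estimator is consistent for the spot variance as the maturity shrinks, but the shortest maturity in daily data is one day. Song et al. therefore postulate that

$$NV_{i-1}=b+a\,h_i+e_i, \tag{1.1}$$

where $h_i$ is the conditional expectation of the integrated variance of day $i$ and $e_i$ is noise. For the S&P 500 they estimate $a=0.812$. Their model is a complete description of the price, so one can ask whether it implies a linear relation, and what the slope means.

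The available theory for $NV$ concerns shrinking maturities. Higher-order expansions and bias corrections are given by Todorov (2021), Todorov and Zhang (2023) and Chong and Todorov (2022, 2023); see also Bandi et al. (2026). These results let the maturity $T$ tend to zero with $u$ of order $T^{-1/2}$.

At a fixed maturity, the decay in $u$ is known for the Heston and Schöbel–Zhu models, where it is read from closed formulas and is exponential (Kahl and Jäckel, 2005; Lord and Kahl, 2007). The variance in those models has no positive lower bound. The extended Heston model (Jacquier and Mijatović, 2012) has one, but that part of the variance carries no leverage by construction. In the realized GARCH-Itô model the variance has a positive lower bound and all of it carries leverage. The model is then not affine, and the closed formulas do not apply.

In this paper we expand $NV$ as $u\to\infty$ at any fixed integer maturity. The limit is $1-\rho^2$ times the smallest possible average variance. The next term has order $u^{-2/3}$. It comes from the last moments of each day, and its coefficient is determined by a nonlinear Airy equation. The third term has order $u^{-1}$ and records the GARCH impulse response. At a one-day maturity all three terms are affine in $h_i$, which gives the regression function in (1.1). To our knowledge, neither the limit nor the expansion has been obtained before.

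The main difficulty is a lower bound on an oscillatory Wiener integral. We start from the conditioning argument of Romano and Touzi (1997) and move the Brownian path into the complex plane, in the spirit of Doss (1980) and Ben Arous (1988). Two features of the model make this work for all $|\rho|<1$: the saddle path stays away from the branch point of the volatility, and it maximizes the modulus of the leading integrand over the whole shifted contour.

Section 2 recalls the model and describes the lower bound of its variance. Section 3 states the expansion and its consequences for identification and estimation. Section 4 concludes. All proofs are in the Appendix.

## 2 Realized GARCH-Itô model

Day $j$ is the interval $(j-1,j]$. For $t$ in day $j$, let $s=t-j+1$ be the time since the open and $r=j-t$ the time to the close.

**Definition 1** (Song et al., 2021). The log price $X$ and its spot variance $V=\sigma^2$ satisfy

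$$dX_t=\mu_t\,dt+\sigma_t\,dB_t+L_t\,d\Lambda_t, \tag{2.1}$$

$$V_t=V_{j-1}+\gamma s^2(\omega_1+V_{j-1})-s(\omega_2+V_{j-1})+\alpha\int_{j-1}^tV_{t'}\,dt'+\beta\int_{j-1}^tL^2d\Lambda+c_tZ_t^2. \tag{2.2}$$

Here $c_t=\nu r$, $Z_t=W_t-W_{j-1}$, and $B,W$ are Brownian motions with correlation $\rho$. The Poisson process $\Lambda$ has intensity $\lambda$. The jump sizes are i.i.d. with $EL^2=\omega_L$, independent of $(B,W,\Lambda)$. The parameters $\alpha,\beta,\gamma,\nu$ are positive.

Fix an integer $T\ge1$ and condition on the information at an integer date, which we call time $0$. Let $g$ solve (2.2) with the last two terms deleted and $g_0=V_0$. We call $g$ the *variance floor* and put $H_T=\int_0^Tg_t\,dt$.

Let $\psi$ solve $\psi(s)=1-s+\gamma s^2+\alpha\int_0^s\psi$. Then $\psi>0$ on $[0,1]$, and $\alpha^g=\alpha\int_0^1\psi$ is the coefficient of integrated variance in the GARCH recursion for $h_i$. The persistence is $\bar\gamma=\psi(1)=\alpha^g+\gamma$. Define

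$$m_0=1,\qquad m_l=1+\alpha^g(1+\bar\gamma+\dots+\bar\gamma^{\,l-1}).$$

For $t'$ in day $j$ and $t\ge t'$, let

$$k(t,t')=\begin{cases}e^{\alpha(t-t')},& t\text{ in day }j,\\ e^{\alpha(j-t')}\,\bar\gamma^{\,l-j-1}\,\psi(t-l+1),& t\text{ in day }l>j.\end{cases}$$

**Proposition 1.**

(a) We have $V_t=g_t+\Delta_t+[Z]_t$, where

$$\Delta_t=\beta\int_0^tk(t,t')L_{t'}^2\,d\Lambda_{t'},\qquad [z]_t=c_tz_t^2+\alpha\int_0^tk(t,t')c_{t'}z_{t'}^2\,dt'.$$

With $D=\int_0^T\Delta_t\,dt$ and $w_t=m_{T-j}\,c_t\,e^{\alpha r}$ on day $j$,

$$\int_0^TV_t\,dt=H_T+D+\int_0^Tw_tZ_t^2\,dt. \tag{2.3}$$

(b) The conditional mean $h_1$ of $\int_0^1V_t\,dt$ satisfies $H_1=h_1-d$ and $g_1=\chi h_1+\chi_0$. Here

$$d=\nu\int_0^1r(1-r)e^{\alpha r}dr+\beta\lambda\omega_L\frac{e^\alpha-1-\alpha}{\alpha^2},\qquad \chi=\frac{\alpha\bar\gamma}{\alpha^g},$$

and $\chi_0$ depends only on the model parameters.

(c) Suppose that $g>0$ and interest rates are zero. Under any pricing measure for which $e^X$ is a local martingale with spot variance (2.2), every put with maturity $T$ has Black–Scholes implied variance at least $H_T/T$.

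By (a), $H_T$ is the essential infimum of the integrated variance. By (b) and (c), every one-day Black–Scholes implied variance is at least $h_i-d$. Since $h_i$ is unbounded, such a quantity can satisfy (1.1) with independent noise only if $a\ge1$. We will see that $NV$ behaves differently.

## 3 Option-based volatility at a fixed maturity

### 3.1 The set-up

Options with maturity $T$ span the risk-neutral characteristic function $\varphi_T(u)=E^Q e^{iu(X_T-X_0)}$ (Carr and Madan, 2001). With exact prices at all strikes and without truncation, Todorov's estimator equals

$$NV(T,u)=-\frac{2}{Tu^2}\log|\varphi_T(u)|.$$

**Assumption 1.**

(a) $|\rho|<1$, and $g>0$ on $[0,T]$.

(b) Under $Q$, equation (2.2) holds, and on $[0,T]$

$$dX_t=-\Big(\tfrac12V_t+\int(e^l-1)\Pi(dl)\Big)dt+\sigma_t\big(\rho\,dW^Q_t+\sqrt{1-\rho^2}\,dB^Q_t\big)+L_t\,d\Lambda_t,$$

$$dW_t=(\pi_0+\pi_1Z_t+\pi_2\sigma_t)\,dt+dW^Q_t.$$

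Here $W^Q$ and $B^Q$ are independent Brownian motions. The jumps form an independent compound Poisson process whose Lévy measure $\Pi$ satisfies $\int e^l\,\Pi(dl)<\infty$. The real numbers $\pi_0,\pi_1,\pi_2$ are arbitrary.

**Remark 1.** The condition $g\ge0$ is necessary for $V$ to be a variance, because with positive probability there is no jump and $Z$ is uniformly small. Part (b) allows premia for volatility risk, jump intensity and jump size. The premia $(\pi_0,\pi_1,\pi_2,\Pi)$ may differ from one quotation date to another.

### 3.2 Asymptotic theory

One constant in the expansion comes from a boundary value problem.

**Proposition 2.** Let $0\le\rho<1$ and $\mu>0$. There is a unique $Y\ge0$ on $[0,\infty)$ such that $tY(t)^2<1$ and

$$Y''=\mu tY+\frac{\rho Y^2}{2\sqrt{1-tY^2}},\qquad Y'(0)=-\rho,\qquad Y(\infty)=0. \tag{3.1}$$

It is nonincreasing, it satisfies $tY^2\le15/16$, and $Y,Y',Y''$ are $O(e^{-t})$. The constant

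$$K(\rho,\mu)=-\int_0^\infty\Big(\tfrac12Y'^2+\tfrac12\mu tY^2+\rho\sqrt{1-tY^2}\;Y'\Big)dt$$

is positive for $\rho>0$. As $\rho\to0$, it equals $\dfrac{\mathrm{Ai}(0)}{2|\mathrm{Ai}'(0)|}\,\mu^{-1/3}\rho^2+O(\rho^4)$, where $\mathrm{Ai}$ is the Airy function.

Put

$$K_l=K\big(|\rho|,(1-\rho^2)m_l\big),\qquad \mathcal C=\sqrt{\nu(1-\rho^2)}\int_0^1\sqrt r\,e^{\alpha r/2}dr.$$

**Theorem 1.** Under Assumption 1, $\varphi_T(u)\ne0$ for all large $u$. As $u\to\infty$,

$$T\,NV(T,u)=(1-\rho^2)H_T+\frac{2}{(\nu u^2)^{1/3}}\sum_{j=1}^TK_{T-j}\,g_j+\frac{\mathcal C}{u}\sum_{l=0}^{T-1}\sqrt{m_l}+O(u^{-4/3}). \tag{3.2}$$

**Theorem 2.** Suppose that Assumption 1 holds at date $i-1$ with $T=1$, and let $NV_{i-1}(u)$ be the one-day quantity at that date. Then

$$NV_{i-1}(u)=b(u)+a(u)\,h_i+O(u^{-4/3}),$$

where

$$a(u)=1-\rho^2+\frac{2K_0\chi}{(\nu u^2)^{1/3}},\qquad b(u)=-(1-\rho^2)d+\frac{2K_0\chi_0}{(\nu u^2)^{1/3}}+\frac{\mathcal C}{u}.$$

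These coefficients depend on neither the date nor the risk premia. The constant in the remainder may depend on both.

**Remark 2.** The factor $1-\rho^2$ can be understood as follows. Given $W$ and the jumps, the return is Gaussian with variance $(1-\rho^2)\int V$. A large argument $u$ therefore selects paths on which $V$ stays near its floor. On those paths $Z$ stays near zero, so the leverage part $\rho\int\sigma\,dW$ of the return hardly varies either. The constraint on $Z$ weakens near each close, where $c_t$ vanishes. This produces the second term of (3.2).

**Remark 3.** If $\rho\ne0$ and $u$ is large, then $NV(T,u)<H_T/T$. By Proposition 1, $NV$ then lies below the entire smile and below every possible value of $T^{-1}\int_0^TV$. The effect is present for every $\nu>0$. In contrast, with $\nu=0$ and no jumps, $T\,NV(T,u)=H_T$ for all $u$ and $\rho$. There is no conflict with the consistency theorem of Todorov (2019), in which $T\to0$.

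**Remark 4.** Theorem 2 shows that leverage alone can produce a slope below one, such as the estimate $0.812$. It does not show that the tuning parameters used for that estimate are large enough for the expansion to be accurate.

### 3.3 Identification and estimation

The coefficients in (3.2) are determined by option prices. Write $\mathcal C_T$ for the coefficient of $u^{-1}$.

**Theorem 3.** Under Assumption 1 with $T=3$, the option prices of one date at maturities $1,2,3$ identify $\alpha^g$ and $\gamma$, without knowledge of the risk premia. Explicitly,

$$m_1=\Big(\frac{\mathcal C_2-\mathcal C_1}{\mathcal C_1}\Big)^2,\quad m_2=\Big(\frac{\mathcal C_3-\mathcal C_2}{\mathcal C_1}\Big)^2,\quad \alpha^g=m_1-1,\quad \alpha^g+\gamma=\frac{m_2-m_1}{m_1-1}.$$

The correlation $\rho$ does not appear in the GARCH recursion. Its sign is not identified, since replacing $W$ by $-W$ leaves (2.2) unchanged. Its modulus can be estimated from the slope.

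Take a fixed finite set of dates. At each date, let $\hat\varphi_i$ estimate the one-day characteristic function $\varphi_i$, and let $\hat h_i$ estimate $h_i$, for example by the quasi-likelihood fit to stock data of Song et al. (2021). Let $\hat a(u)$ be the least-squares slope, with intercept, of $-2u^{-2}\log|\hat\varphi_i(u)|$ on $\hat h_i$. Define

$$\widehat{\rho^2}=1-\frac{4\hat a(8u)-\hat a(u)}{3}.$$

**Theorem 4.** Suppose that Assumption 1 holds at each date and that the $h_i$ are not all equal. Suppose that $\hat h_i-h_i=O_p(\delta_1)$, and that $\hat\varphi_i-\varphi_i=O_p(\delta_2)$ at the arguments $u$ and $8u$. If $\delta_1,\delta_2\to0$, $u\to\infty$ and $u^2=o(\log(1/\delta_2))$, then

$$\widehat{\rho^2}=\rho^2+O_p(u^{-4/3}+\delta_1).$$

**Remark 5.** This rate is logarithmic in the accuracy of the option prices, because $\varphi_i$ has Gaussian decay. We do not claim that it is optimal.

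## 4 Conclusion

We have derived the regression function that links option-based volatility to the realized GARCH-Itô volatility, in the limit of a large tuning parameter. Its limiting slope measures leverage, and risk premia enter only the remainder. The same expansion shows that the GARCH coefficients $\alpha^g$ and $\gamma$ can be recovered from one cross-section of option prices.

Two questions remain open. Our proof uses analyticity of the market price of risk, so it does not cover all equivalent martingale measures. We have also not studied the accuracy of (3.2) at moderate $u$, which calls for numerical work.

## Appendix

Integrals without limits are over $[0,T]$, with respect to $dt$ unless another differential is shown. The positive constants $C$ and $c_0$ may change from line to line. They do not depend on $u$ or on the realized jumps. Throughout, $u$ is sufficiently large.

### A.1 Proof of Proposition 1

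Equation (2.2) is linear in $V$. Within a day, an input $p_t$ produces the response $p_t+\alpha\int_{j-1}^te^{\alpha(t-t')}p_{t'}dt'$. A unit change of the opening variance produces the response $\psi$. Since $c$ vanishes at each close, iteration gives the formula for $V$. Fubini's theorem and the identity

$$1+\alpha\int_{t'}^Tk(t,t')\,dt=m_{T-j}\,e^{\alpha(j-t')}$$

give (2.3).

Taking expectations with $T=1$ gives $h_1=H_1+d$. Both $H_1$ and $g_1$ are affine in $V_0$, with slopes $\alpha^g/\alpha$ and $\bar\gamma$. This proves (b).

Part (c) is the comparison argument of El Karoui et al. (1998). Let $P(t,S)$ be the Black–Scholes put price with remaining variance $\int_t^Tg$. By Itô's formula, $P(t,e^{X_t})$ is a local martingale plus $\frac12\int_0^te^{2X}P_{SS}(V-g)$ plus a sum of jump terms. The last two parts are nondecreasing, because $V\ge g$ and $P$ is convex in $S$. The process is bounded, so it is a submartingale. ∎

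### A.2 Proof of Proposition 2

Let

$$n(t,y)=\frac{(y^+)^2}{2\sqrt{\max(1-ty^2,\,1/16)}},\qquad \Phi(t,y)=\int_0^yn(t,y')\,dy'.$$

The function $n$ is nondecreasing in $y$ and lies between $0$ and $2y^2$. The Hilbert space with squared norm $\int_0^\infty(Y'^2+tY^2)$ embeds in $H^1(0,\infty)$. On this space the functional

$$\mathcal E(Y)=-\rho Y(0)+\int_0^\infty\Big(\tfrac12Y'^2+\tfrac12\mu tY^2+\rho\Phi(t,Y)\Big)dt$$

is continuous, coercive and strictly convex. Its minimizer is nonnegative, because $\mathcal E(Y^+)\le\mathcal E(Y)$. It solves $Y''=\mu tY+\rho n(t,Y)$ with $Y'(0)=-\rho$.

Thus $Y$ is convex and tends to zero, so $-\rho\le Y'\le0$. Since $Y''\ge4Y$ for large $t$, we have $Y=O(e^{-2t})$. Convexity and the equation give the bounds on $Y'$ and $Y''$.

If $\rho=0$, then $Y=0$. Otherwise let $A=\max tY^2>0$ be attained at $t_*$. The curve $\sqrt{A/t}$ touches $Y$ from above at $t_*$, so

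$$\tfrac12\sqrt A\,t_*^{-3/2}=-Y'(t_*)\le\rho,\qquad Y''(t_*)\le\tfrac34\sqrt A\,t_*^{-5/2}.$$

If $A\ge15/16$, then $Y''(t_*)\ge2\rho A/t_*$. The two inequalities give $A\le2\rho t_*^{3/2}\sqrt A\le3/4$, a contradiction. Hence the truncation is inactive and $Y$ solves (3.1). Uniqueness follows from the maximum principle, because the right side of (3.1) increases in $Y$.

Differentiating $\int_0^{Y(t)}\sqrt{1-ty^2}\,dy$ in $t$ and integrating over $(0,\infty)$ gives

$$\int_0^\infty\sqrt{1-tY^2}\,Y'\,dt=-Y(0)+\int_0^\infty\Phi(t,Y)\,dt.$$

So $K=-\min\mathcal E$, which is positive for $\rho>0$. Without the nonnegative term $\rho\Phi$, the minimizer would be $\rho\mu^{-1/3}\mathrm{Ai}(\mu^{1/3}t)/|\mathrm{Ai}'(0)|$. At this function the omitted term contributes $O(\rho^4)$, which gives the last assertion. ∎

### A.3 Proof of Theorem 1

#### Reduction to a Gaussian integral

Replacing $(W,W^Q)$ by $(-W,-W^Q)$ changes the signs of $\rho,\pi_0,\pi_2$, so we may take $\rho\ge0$. Put

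$$\kappa=1-\rho^2,\qquad \varepsilon=(\nu u^2)^{-1/3},\qquad \bar r=r+\varepsilon,\qquad \mathcal S=u^2\varepsilon\sum_{j=1}^TK_{T-j}\,g_j.$$

A *path* is a function that is continuous on each day and starts each day from zero. Its value at the close of day $j$ is $z_j$. Given a jump configuration $J$ and a path $z$, let $V=g+\Delta+[z]$, and let $\sigma$ be the principal square root of $V$. Define

$$\pi(z)=\pi_0+\pi_1z,\qquad q=\frac{iu}2+iu\rho\pi_2+\frac{\pi_2^2}2,$$

$$U_J(z)=\int\sigma\,\big(dz-\pi(z)\,dt\big),\qquad \Gamma(z)=\sum_j\Big(\pi_0z_j+\frac{\pi_1}2(z_j^2-1)\Big)-\frac12\int\pi(z)^2,$$

$$A_J(z)=(iu\rho+\pi_2)\,U_J(z)-q\int wz^2+\Gamma(z).$$

Let $x$ be a real path made of independent Brownian motions, one for each day. Let $N_u=E\exp(-\frac12\kappa u^2\int wx^2)$. Let $P_u$ be the law with density $N_u^{-1}\exp(-\frac12\kappa u^2\int wx^2)$ with respect to the law of $x$.

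Given $J$, the drift of $W$ under $Q$ is a Lipschitz functional of $W$. So $W$ is a strong solution, independent of $B^Q$, and Girsanov's theorem applies. Integrating out $B^Q$ and using (2.3), we get

$$|\varphi_T(u)|=e^{-(\kappa u^2+\pi_2^2)H_T/2}\,N_u\,\Big|E_J\Big[e^{iu\sum L-(\kappa u^2/2+q)D}\,E_ue^{A_J(x)}\Big]\Big|, \tag{A.1}$$

where $E_J$ averages over the jumps under $Q$.

The law $P_u$ is centered Gaussian. Its Cameron–Martin space $\mathbb H$ has inner product

$$\langle v,v'\rangle=\int(\dot v\dot v'+\kappa u^2wvv').$$

We extend this bilinearly to complex paths, write $\|v\|_{\mathbb H}$ for the Hermitian norm, and write $\langle v,x\rangle$ for the associated Gaussian variable. We also use

$$\|z\|_\circ=\sup_t\sqrt{\bar r}\,|z_t|,\qquad \|z\|_*=\|z\|_\circ+u^{1/3}\Big(\int\bar r|z|^2\Big)^{1/2},$$

$$\xi=\int\bar rx^2,\qquad \mathcal G=\{\|x\|_*\le u^{-1/16}\}.$$

**Lemma 1.**

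(a) For $v\in\mathbb H$, we have $u^2\int\bar r|v|^2\le C\|v\|_{\mathbb H}^2$ and $|v_t|^2\le C\|v\|^2_{\mathbb H}/(u\sqrt{\bar r})$. Consequently,

$$\|v\|_*\le Cu^{-1/2}\|v\|_{\mathbb H},\qquad u\int|v|+u^{1/3}\sup_t|v_t|\le C\sqrt{\log u}\,\|v\|_{\mathbb H}.$$

(b) We have $E_ux_t^2\le C/(u\sqrt{\bar r})$, $E_u\|x\|_\circ^2\le Cu^{-1}\log u$, $E_u\|x\|_*^2\le Cu^{-1/3}$ and $P_u(\mathcal G^c)\le e^{-c_0u^{7/8}}$. Also $E_ue^{p\xi}\le e^{Cp/u}$ for $0\le p\le c_0u^2$.

(c) Under $P_u$, $dx=d\widetilde W-\vartheta x\,dt$ within each day. Here $\widetilde W$ is a Brownian motion and $\vartheta$ is deterministic, with $0\le\vartheta\le Cu\sqrt r$. Moreover,

$$\log N_u=-\frac u2\int\sqrt{\kappa w}+O(\sqrt u).$$

*Proof.* (a) If $r\le\varepsilon$, compare $v_t$ with its average over $\varepsilon\le r\le2\varepsilon$. This gives

$$|v_t|^2\le\frac2\varepsilon\int_{\varepsilon\le r\le2\varepsilon}|v|^2+4\varepsilon\int|\dot v|^2\le C\varepsilon\|v\|^2_{\mathbb H},$$

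and the first inequality follows. The same comparison over an interval of length $\varepsilon^{3/2}/\sqrt{\bar r}$ containing $t$ gives the second. The rest follows from the Cauchy–Schwarz inequality and $\int1/\bar r\le C\log u$.

(b) The variance bound is dual to (a). Within a day, $\sqrt{\bar r}\,x_t$ has variance at most $C/u$, and its increments have variance at most $C|t-t'|$. Dudley's entropy bound gives $E_u\|x\|_\circ\le C\sqrt{u^{-1}\log u}$. Also $E_u\xi\le C/u$.

Gaussian concentration states that a norm with $\|v\|\le L\|v\|_{\mathbb H}$ satisfies

$$P_u(\|x\|>E_u\|x\|+t)\le e^{-t^2/(2L^2)}$$

(see Ledoux, 1996, for both Gaussian results). Applying it with $L=Cu^{-1/2}$ gives the bounds on the norms and on $P_u(\mathcal G^c)$.

Finally, $\xi$ is a weighted sum of independent $\chi^2_1$ variables, with weights at most $C/u^2$ by (a). So $E_ue^{p\xi}\le e^{2pE_u\xi}$ in the stated range.

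(c) Put $\bar\vartheta=u\sqrt{\kappa w}$, which increases in $r$. On each day solve $d\vartheta/dr=\bar\vartheta^2-\vartheta^2$ with $\vartheta=0$ at $r=0$. Then $0\le\vartheta\le\bar\vartheta$, and Itô's formula gives

$$-\int\vartheta x\,dx-\frac12\int\vartheta^2x^2=\frac12\int\vartheta-\frac12\kappa u^2\int wx^2.$$

This identifies $P_u$ and shows that $\log N_u=-\frac12\int\vartheta$. Since $(\bar\vartheta-\vartheta)^2\le d\vartheta/dr$, we have $\int(\bar\vartheta-\vartheta)=O(\sqrt u)$. ∎

#### The saddle path

On day $j$, put $F=g_j$, let $Y$ solve (3.1) with $\mu=\kappa m_{T-j}$, and define

$$y_t=\sqrt F\,u\varepsilon\,\{Y(r/\varepsilon)-Y(1/\varepsilon)\},\qquad \sigma^*=\sqrt{F-cy^2}.$$

By Proposition 2,

$$0\le y\le Cu^{1/3}e^{-r/\varepsilon},\quad 0\le\dot y\le Cue^{-r/\varepsilon},\quad cy^2\le\tfrac{15}{16}F,\quad \|y\|_{\mathbb H}\le Cu^{2/3}. \tag{A.2}$$

The substitution $r=\varepsilon t$ and the estimate $w=m_{T-j}c+O(r^2)$ give

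$$\tfrac12\|y\|^2_{\mathbb H}-u\rho\int\sigma^*\dot y=-\mathcal S+O(u^{2/3}). \tag{A.3}$$

We have $g=F+O(r)$, $\min g>0$ and $cy^2\le Ce^{-r/\varepsilon}$. Hence $cy^2\le\frac{31}{32}g$ and $\int cy^2\le C\varepsilon$. So there is a fixed $\delta_0>0$ with the following property. If $\operatorname{Im}z=\tau(y+v)$ with $\tau,v$ real, $|\tau|\le1.01$ and $\|v\|_*\le\delta_0$, then

$$\operatorname{Re}V=g+\Delta+[\operatorname{Re}z]-[\operatorname{Im}z]\ge c_0+[\operatorname{Re}z],\qquad \operatorname{Re}(V-cz^2)\ge c_0. \tag{A.4}$$

All complex square roots below are taken of numbers with real part at least $c_0$. Any two such roots have arguments in $(-\pi/4,\pi/4)$. They therefore satisfy

$$|\sigma_1-\sigma_2|\le|\sigma_1+\sigma_2|,\qquad |\sigma_1|+|\sigma_2|\le\sqrt2\,|\sigma_1+\sigma_2|.$$

Let $G(f,c,z)=z\int_0^1\sqrt{f+c\theta^2z^2}\,d\theta$, with partial derivatives $G_f$ and $G_c$. Then

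$$\partial_zG=\sqrt{f+cz^2},\qquad \partial_zG_c=\frac{z^2}{2\sqrt{f+cz^2}},\qquad \partial_zG_f=\frac1{2\sqrt{f+cz^2}}.$$

For $f$ of finite variation on each day, put

$$I_f(z)=\sum_j\sqrt{f_j}\,z_j+\nu\int G_c(f,c,z)\,dt-\int G_f(f,c,z)\,df.$$

The last integral is taken within days, and a jump of $f$ from $f_-$ to $f_+$ contributes $\int_{f_-}^{f_+}G_f\,df$. For a smooth path, the chain rule gives $I_f(z)=\int\sqrt{f+cz^2}\,dz$. If $z$ is $x$ plus a deterministic element of the complexified $\mathbb H$, and $f$ is adapted, Itô's formula gives

$$\int\sqrt{f+cz^2}\,dz=I_f(z)-\int\frac{cz}{2\sqrt{f+cz^2}}\,dt. \tag{A.5}$$

**Lemma 2.** Let $f\ge F$ be real and nondecreasing on each day. For every real path $x$,

$$\operatorname{Im}I_f(x+iy)\ge\operatorname{Im}I_f(iy)\ge\int\sigma^*\dot y.$$

*Proof.* Fix a time, and let $z=x+iy$ with $x>0$. Then $\arg z^2\in[0,\pi)$ and $\arg(f+cz^2)\in[0,\arg z^2]$. Hence $\operatorname{Im}\partial_zG_c\ge0$ and $\operatorname{Im}\partial_zG_f\le0$. Both signs reverse for $x<0$.

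So $x=0$ minimizes both $\operatorname{Im}G_c$ and $-\operatorname{Im}G_f$. The imaginary part of $\sqrt{f_j}\,z_j$ does not depend on $x$. This proves the first inequality. The second holds because $\operatorname{Im}I_f(iy)=\int\sqrt{f-cy^2}\,\dot y$ and $\dot y\ge0$. ∎

#### Expansion around the saddle path

Consider the configuration $J=\emptyset$ with no jumps, and put $f=V-cz^2$. By (A.5), $A_\emptyset=M+R$, where $M=iu\rho I_F$ and

$$\begin{aligned}R(z)={}&iu\rho\sum_j(\sqrt{f_j}-\sqrt{g_j})z_j+iu\rho\nu\int\{G_c(f,c,z)-G_c(F,c,z)\}\\&-iu\rho\int\Big(G_f\dot f+\frac{cz}{2\sigma}+\sigma\pi(z)\Big)+\pi_2U_\emptyset(z)-q\int wz^2+\Gamma(z).\end{aligned}$$

Here $U_\emptyset$ is also written pathwise by (A.5). These formulas define holomorphic functions of the path. After decreasing $\delta_0$ if necessary, $M$ is holomorphic on the ball $\|z-iy\|_\circ<\delta_0$. It is bounded there by $Cu^{4/3}$, because $|z|\le C\bar r^{-1/2}$ and $G_c=O(|z|^3)$.

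On the smaller ball $\|z-iy\|_*<\delta_0$ we also have

$$\int\bar r|z|^2\le C\varepsilon,\qquad |f-F|\le C\bar r,\qquad |\dot f|+|\sigma|\le C.$$

Moreover $\partial_fG_c=O(|z|^3)$, and $G_f$ and $\partial_fG_f$ are $O(|z|)$. The derivative of $f$ in a direction $v$ is $O(\int c|z||v|)$, and that of $\dot f$ is $O(c|z||v|+\int c|z||v|)$. Term by term, this gives $|R|\le Cu$ and

$$|R'(z)v|\le C\Big(u\int|v|+u^{1/3}\sum_j|v_j|+u^{4/3}\int c|z||v|\Big)\le C\sqrt{\log u}\,\|v\|_{\mathbb H}. \tag{A.6}$$

At $z=iy$, both $f$ and $\sigma$ are real. By (A.2), every term of $R(iy)$ is $O(u^{2/3})$ except $-iu\rho\pi_0\int\sigma$, which is purely imaginary.

Define

$$\Psi(z)=A_\emptyset(iy+z)-i\langle y,z\rangle+\tfrac12\|y\|_{\mathbb H}^2,$$

where $\langle y,z\rangle=\sum_j\dot y_jz_j+\int(\kappa u^2wy-\ddot y)z$. By (A.3), $\operatorname{Re}\Psi(0)=-\mathcal S+O(u^{2/3})$. Taylor's formula reads

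$$\Psi(z)=\Psi(0)+\ell(z)-\frac12\int\varpi z^2+M_3(z)+R_2(z). \tag{A.7}$$

Here $M_3$ and $R_2$ are the third-order remainder of $M$ and the second-order remainder of $R$ at $iy$. The second derivative of $M$ gives the real weight

$$\varpi=u\rho\nu\Big(\frac y{\sigma^*}+\frac{cy^3}{2\sigma^{*3}}\Big),\qquad 0\le\varpi\le Cu^{4/3}e^{-r/\varepsilon}.$$

Since $\dot y_j=u\rho\sqrt{g_j}$, the linear term is

$$\ell(v)=i\int\Big(\ddot y-\kappa u^2wy-\frac{u\rho\nu y^2}{2\sigma^*}\Big)v+R'(iy)v.$$

By (3.1), the bracket is $O(u^2r^2y+1)=O(u)$. Since also $cy\le Cu^{-1/3}$, (A.6) gives

$$|\ell(v)|\le C\Big(u\int|v|+u^{1/3}\sum_j|v_j|\Big).$$

We remove $\ell$ by a second, smaller shift. By the Riesz theorem, there is a complex $\eta$ such that

$$\langle\eta,v\rangle+\int\varpi\eta v=\ell(v)\quad\text{for all }v\in\mathbb H.$$

It satisfies

$$\|\eta\|_{\mathbb H}\le C\sqrt{\log u},\qquad \|\eta\|_*\le C\sqrt{u^{-1}\log u},\qquad \sup|\dot\eta|=o(u). \tag{A.8}$$

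The first two bounds follow from Lemma 1(a). For the third, the equation for $\eta$ gives $|\ddot\eta|\le Cu^2$ within days. Interpolation with $\int|\dot\eta|^2\le C\log u$ then gives $\sup|\dot\eta|^3\le Cu^2\log u$.

Put $\zeta=iy+\eta$. For every jump configuration, define

$$\mathcal W_J=\exp\big\{A_J(x+\zeta)-\langle\zeta,x\rangle-\tfrac12\langle\zeta,\zeta\rangle\big\}.$$

**Lemma 3.** For every $J$, $E_ue^{A_J(x)}=E_u\mathcal W_J$.

*Proof.* Fix $u$ and $J$. Replace $\zeta$ by $\operatorname{Re}\eta+\tau(y+\operatorname{Im}\eta)$, where $|\operatorname{Re}\tau|<1$ and $|\operatorname{Im}\tau|<1.01$. For real $\tau$, the identity is the Cameron–Martin theorem. We need it at $\tau=i$.

By (A.4) and the Burkholder–Davis–Gundy inequality, the exponent is holomorphic in $\tau$ with values in every $L^p(P_u)$. Applying the Cauchy–Schwarz inequality to the quadratic form $[\cdot]_t$ and using (A.4), we get

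$$|\operatorname{Im}\sigma|=\frac{|\operatorname{Im}V|}{2\operatorname{Re}\sigma}\le[\operatorname{Im}z]^{1/2}\le C.$$

Also $\int x^2\le Cu^{2/3}\xi$. By Lemma 1(c), the real part of the exponent is therefore bounded by the sum of three terms:

- $C'+C(u^{4/3}\xi+\sum_jx_j^2)$;
- a centered Gaussian variable with variance at most $C'$;
- a continuous martingale with bracket at most $C'+C\xi$.

Here $C'$ depends on $u$ and $J$ but not on $\tau$. By Lemma 1(b), the exponential is bounded in $L^4$, uniformly in $\tau$. Its expectation is thus holomorphic in $\tau$, and hence constant. ∎

**Lemma 4.** There is a complex number $\Theta$ with $\operatorname{Re}\Theta=-\mathcal S+O(u^{2/3})$ such that

$$\|e^{-\Theta}\mathcal W_\emptyset1_{\mathcal G}\|_{L^2(P_u)}\le C,\qquad |E_u(e^{-\Theta}\mathcal W_\emptyset1_{\mathcal G})|\ge c_0.$$

*Proof.* By (A.7) and the definition of $\eta$, on $\mathcal G$ we have

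$$\mathcal W_\emptyset=\exp\Big\{\Psi(0)+\tfrac12\ell(\eta)-\tfrac12\int\varpi x^2+M_3(x+\eta)+R_2(x+\eta)\Big\}.$$

First consider $R_2$. For $\|z\|_*\le\delta_0/2$, Cauchy's estimates applied to $R$ and to (A.6) give

$$|R_2(z)|\le Cu\|z\|_*^2,\qquad |R_2'(z)v|\le C\sqrt{\log u}\,\|z\|_*\|v\|_{\mathbb H}.$$

So $\bar R=E_u[R_2(x+\eta)\mid\mathcal G]$ is $O(u^{2/3})$.

To control the fluctuations we use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $x'$ be an independent copy of $x$, and put $x_\theta=x\cos\theta+x'\sin\theta$. If $x,x'\in\mathcal G$, then

$$R_2(x'+\eta)-R_2(x+\eta)=\int_0^{\pi/2}1\{\|x_\theta\|_*\le2u^{-1/16}\}\;R_2'(x_\theta+\eta)\,\partial_\theta x_\theta\;d\theta.$$

The path $\partial_\theta x_\theta$ has law $P_u$ and is independent of $x_\theta$. Given $x_\theta$, the integrand is therefore centered Gaussian, with variance at most $Cu^{-1/8}\log u$. Jensen's inequality yields, for every $p>0$,

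$$E_u\big[e^{p|R_2(x+\eta)-\bar R|}\mid\mathcal G\big]\to1.$$

Next consider $M_3$. On $\mathcal G$, Cauchy's estimates give $|M_3(x)|\le Cu^{4/3}\|x\|_\circ^3$, which tends to zero in probability by Lemma 1(b). They also give

$$|M_3(x+\eta)-M_3(x)|\le Cu^{5/6}\sqrt{\log u}\,(\|x\|_\circ^2+\|\eta\|_\circ^2).$$

By Gaussian concentration, every fixed exponential moment of the right side tends to one. Finally, $M'(iy)x$ is purely imaginary, so Lemma 2 with $f=F$ gives

$$-\tfrac12\int\varpi x^2+\operatorname{Re}M_3(x)=\operatorname{Re}\{M(iy+x)-M(iy)\}\le0.$$

Take $\Theta=\Psi(0)+\frac12\ell(\eta)+\bar R$. We have shown that $e^{-\Theta}\mathcal W_\emptyset1_{\mathcal G}$ is bounded in $L^2$ and differs from $\exp(-\frac12\int\varpi x^2)$ by $o_p(1)$. Lemma 1(b) gives $E_u\int\varpi x^2\le C$. By Jensen's inequality, $E_u\exp(-\frac12\int\varpi x^2)$ is bounded away from zero. ∎

#### The remaining paths and the jumps

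**Lemma 5.** Uniformly in $J$,

$$\|\mathcal W_J\|_{L^2(P_u)}\le\exp\{-\mathcal S+Cu^{5/6}+Cu^{11/6}D\}.$$

*Proof.* Put

$$z=x+\zeta,\qquad \tilde z=x+iy,\qquad \xi'=\xi+D,\qquad \Omega=u^{5/6}+u^{11/6}\xi'.$$

Note that $u^{4/3}\sqrt{\xi'}\le\Omega$. By (A.2) and (A.8),

$$\int|\sigma-\sqrt g|^2\le\int|V-g|\le C(\xi'+\varepsilon),\qquad \int|z|^2\le Cu^{2/3}(\xi+\varepsilon),\qquad u\int(|z|+|\tilde z|)\le C\Omega.$$

*Step 1: minor terms.* Write $\sigma=\sqrt g+(\sigma-\sqrt g)$. Integration by parts gives $|\int\sqrt g\,d\eta|\le C\sup|\eta|$, and the term $iu\rho\pi_0\int\sqrt g$ is purely imaginary. The three bounds above and the Cauchy–Schwarz inequality then show that

$$\operatorname{Re}A_J(z)\le\operatorname{Re}\Big\{iu\rho\int\sigma\,d\tilde z\Big\}+\pi_2\int\operatorname{Re}\sigma\,dx+C\Omega+C\sum_jx_j^2.$$

In addition,

$$\operatorname{Re}\{-\langle\zeta,x\rangle-\tfrac12\langle\zeta,\zeta\rangle\}\le-\langle\operatorname{Re}\eta,x\rangle+\tfrac12\|y\|_{\mathbb H}^2+C\Omega.$$

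*Step 2: the leading term.* Let $\Delta^0$ be the part of $\Delta$ due to jumps of the current day. It is nondecreasing within the day. Also $0\le\Delta-\Delta^0\le CD$, because $k$ is bounded above and away from zero. Put $\tilde\sigma=\sqrt{F+\Delta^0+c\tilde z^2}$. By (A.5) and Lemma 2,

$$\operatorname{Re}\Big\{iu\rho\int\tilde\sigma\,d\tilde z\Big\}\le-u\rho\int\sigma^*\dot y+C\Omega.$$

*Step 3: comparison of $\sigma$ with $\tilde\sigma$.* Introduce

$$\hat\sigma_t=\Big(g_t+\Delta_t+\alpha\int_0^tk(t,t')c_{t'}x_{t'}^2\,dt'+c_t\tilde z_t^2\Big)^{1/2}.$$

We have

$$\sigma^2-\hat\sigma^2=\alpha\int_0^tkc\,(2x\zeta+\zeta^2)\,dt'+c\eta(z+\tilde z).$$

By (A.4), $\sqrt c\,|z|\le C|\sigma|$, and likewise $\sqrt c\,|\tilde z|\le C|\hat\sigma|$. Hence

$$|\sigma-\hat\sigma|\le C\big(\sqrt{\varepsilon\xi}+\varepsilon+\sqrt c\,|\eta|\big).$$

The difference $\hat\sigma^2-\tilde\sigma^2$ is real and $O(r+\xi')$, so $|\hat\sigma-\tilde\sigma|\le C(r+\xi')$. For each of these two roots, the imaginary part equals $cxy$ divided by the real part. Both real parts are at least $\max(c_0,\sqrt c\,|x|)$. Therefore

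$$|\operatorname{Im}(\hat\sigma-\tilde\sigma)|\le C\sqrt c\,y\,\min(1,r+\xi').$$

Using (A.2) and $\int c|\eta|^2\le Cu^{-2}\log u$, we obtain

$$u\int|\sigma-\tilde\sigma|\,\dot y\le C\Omega,\qquad \int|\operatorname{Im}(\sigma-\tilde\sigma)|^2\le C(\varepsilon\xi'+\varepsilon^2).$$

*Step 4: conclusion.* Let $b_t=-u\rho\operatorname{Im}(\sigma-\tilde\sigma)+\pi_2\operatorname{Re}\sigma$. Then $\int b^2\le C(u^{4/3}\xi'+u^{2/3})$, and Lemma 1(c) gives $\int|b\vartheta x|\le C\Omega$. Steps 1–3 and (A.3) yield

$$\log|\mathcal W_J|\le-\mathcal S+C\Omega+C\sum_jx_j^2-\langle\operatorname{Re}\eta,x\rangle+\int b\,d\widetilde W.$$

For every real $p$, we have $E_ue^{p\int b\,d\widetilde W}\le(E_ue^{2p^2\int b^2})^{1/2}$. Hölder's inequality, Lemma 1(b) and (A.8) complete the proof. ∎

**Lemma 6.** Uniformly in $J$,

$$\|1_{\mathcal G}\,\mathcal W_J/\mathcal W_\emptyset\|_{L^2(P_u)}\le\exp\{o(u^2)D\}.$$

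*Proof.* Let $\sigma_J$ and $\sigma_\emptyset$ be the two volatilities at $z=x+\zeta$, and put

$$\delta=\sigma_J-\sigma_\emptyset=\frac{\Delta}{\sigma_J+\sigma_\emptyset}.$$

Then $\operatorname{Re}\delta\ge0$, $|\delta|\le C\Delta$ and $|\delta|^2\le\Delta$. On $\mathcal G$ we have $\sup|\operatorname{Im}V|\le C(\|x\|_*+\|\eta\|_*)=o(1)$, so $|\operatorname{Im}\delta|=o(1)|\delta|$.

With $b_t=-u\rho\operatorname{Im}\delta+\pi_2\operatorname{Re}\delta$,

$$\log\Big|\frac{\mathcal W_J}{\mathcal W_\emptyset}\Big|=\int b\,d\widetilde W-\int b\vartheta x+\operatorname{Re}\Big\{(iu\rho+\pi_2)\int\delta\,\big(i\dot y+\dot\eta-\pi(z)\big)\Big\}.$$

The last term contains $-u\rho\int\dot y\operatorname{Re}\delta$, which is nonpositive. On $\mathcal G$, all other $dt$-integrals contribute $o(u^2)D$. This follows from (A.2), (A.8) and the bounds

$$|z|\le Cu^{1/3},\qquad |\vartheta x|\le Cu,\qquad \int|b|=o(u)D.$$

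Also $\int b^2=o(u^2)D$ on $\mathcal G$. The claim now follows from $E_u\exp(2\int b\,d\widetilde W-2\int b^2)\le1$. ∎

**Proof of Theorem 1.** Since $7/8>5/6$, Lemmas 1(b) and 5 and the Cauchy–Schwarz inequality give

$$E_u(|\mathcal W_J|1_{\mathcal G^c})\le o(1)\,|e^\Theta|\,e^{Cu^{11/6}D}$$

uniformly in $J$. Together with Lemmas 4 and 6, this shows that

$$c_0|e^\Theta|\le|E_u\mathcal W_\emptyset|\le C|e^\Theta|,\qquad |E_u\mathcal W_J|\le C|e^\Theta|\,e^{\kappa u^2D/4}.$$

Insert these bounds in (A.1), using Lemma 3. The event $J=\emptyset$ has a fixed positive probability. On its complement, $D>0$ almost surely. The complement therefore contributes at most

$$C|e^\Theta|\,E_J\big(e^{-\kappa u^2D/4};\,D>0\big)=o(|e^\Theta|),$$

by dominated convergence. Hence $\varphi_T(u)\ne0$, and Lemma 1(c) gives

$$\log|\varphi_T(u)|=-\tfrac12\kappa u^2H_T-\mathcal S-\frac u2\int\sqrt{\kappa w}+O(u^{2/3}).$$

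Since $\int\sqrt{\kappa w}=\mathcal C\sum_{l<T}\sqrt{m_l}$, multiplication by $-2/u^2$ gives (3.2). ∎

### A.4 Proofs of Theorems 2–4

**Proof of Theorem 2.** Set $T=1$ in (3.2) and substitute Proposition 1(b). ∎

**Proof of Theorem 3.** The coefficients of $1$, $u^{-2/3}$ and $u^{-1}$ in (3.2) are obtained from $\varphi_T$ by three successive limits. Since $\mathcal C_1=\mathcal C>0$ and $\mathcal C_{l+1}-\mathcal C_l=\mathcal C\sqrt{m_l}$, the formulas follow from the definition of $m_l$. ∎

**Proof of Theorem 4.** By Theorem 1, $|\varphi_i|\ge\delta_2^{o(1)}$ at both arguments. Replacing $\varphi_i$ by $\hat\varphi_i$ therefore changes $NV$ by $O_p(\delta_2^{1/2})=o_p(u^{-4/3})$.

The intercept $b(u)$ is common to all dates, and the $h_i$ are not all equal. Theorem 2 thus gives $\hat a(u)=a(u)+O_p(u^{-4/3}+\delta_1)$, and likewise at $8u$. Finally, $4a(8u)-a(u)=3(1-\rho^2)$. ∎

## References

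Bandi, F. M., Fusari, N., Gazzani, G., and Renò, R. (2026). Ultra-short-term volatility surfaces. arXiv:2603.29430.

Ben Arous, G. (1988). Méthodes de Laplace et de la phase stationnaire sur l'espace de Wiener. *Stochastics*, 25:125–153.

Carr, P. and Madan, D. (2001). Optimal positioning in derivative securities. *Quantitative Finance*, 1:19–37.

Chong, C. H. and Todorov, V. (2022). Short-time expansion of characteristic functions in a rough volatility setting with applications. arXiv:2208.00830.

Chong, C. H. and Todorov, V. (2023). Volatility of volatility and leverage effect from options. arXiv:2305.04137.

Doss, H. (1980). Sur une résolution stochastique de l'équation de Schrödinger à coefficients analytiques. *Communications in Mathematical Physics*, 73:247–264.

El Karoui, N., Jeanblanc-Picqué, M., and Shreve, S. E. (1998). Robustness of the Black and Scholes formula. *Mathematical Finance*, 8:93–126.

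Jacquier, A. and Mijatović, A. (2012). Large deviations for the extended Heston model: the large-time case. arXiv:1203.5020.

Kahl, C. and Jäckel, P. (2005). Not-so-complex logarithms in the Heston model. *Wilmott Magazine*, September.

Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. *Journal of Econometrics*, 194:220–230.

Ledoux, M. (1996). Isoperimetry and Gaussian analysis. *Lecture Notes in Mathematics*, 1648:165–294.

Lord, R. and Kahl, C. (2007). Optimal Fourier inversion in semi-analytical option pricing. *Journal of Computational Finance*, 10(4):1–30.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206:167–241.

Romano, M. and Touzi, N. (1997). Contingent claims and market completeness in a stochastic volatility model. *Mathematical Finance*, 7:399–412.

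Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y., and Wang, Y. (2021). Volatility analysis with realized GARCH-Itô models. *Journal of Econometrics*, 222:393–410. arXiv:1907.01175.

Todorov, V. (2019). Nonparametric spot volatility from options. *The Annals of Applied Probability*, 29:3590–3636.

Todorov, V. (2021). Higher-order small time asymptotic expansion of Itô semimartingale characteristic function with application to estimation of leverage from options. *Stochastic Processes and their Applications*, 142:671–705.

Todorov, V. and Zhang, Y. (2023). Bias reduction in spot volatility estimation from options. *Journal of Econometrics*, 234:53–81.

Yuan, H., Zhou, Y., Zhang, Z., and Cui, X. (2019). Forecasting security's volatility using low-frequency historical data, high-frequency historical data and option-implied volatility. arXiv:1907.02666.
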